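# Advice Complexity of Welfare and Envy-Freeness in Online Fair Division with Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items arrive one by one and are allocated irrevocably to $n\ge2$ agents with additive utilities. We ask how many advice bits a deterministic mechanism, with no limit on its running time, needs in order to do as well as an offline one. Our first contribution concerns integer utilities that total at most $W\ge n$ for each agent. Here $O(n\log^2W)$ bits reproduce *exactly* the utilities of *any* offline allocation, and $\Omega(n\log^2W)$ bits are needed to maximize the egalitarian or the Nash welfare. Our second contribution is that envy-freeness costs much more. For $n\ge5$ and $W\ge n^5$, finding an envy-free allocation of all items whenever one exists takes $\Omega(n^3\log^2W/\log n)$ and $O(n^3\log^2W)$ bits. Our third contribution concerns arbitrary non-negative utilities. For $0<\varepsilon\le1/2$, a $1-\varepsilon$ fraction of the optimal egalitarian welfare takes $\Theta(n\log\frac1\varepsilon\log\frac n\varepsilon)$ bits when the number of items and their values are unrestricted.

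## 1 Introduction

An online mechanism loses to an offline one because it does not know the future. Advice complexity measures the missing knowledge in bits. In online bipartite matching with $n$ vertices on each side, optimality takes $\lceil\log_2n!\rceil$ bits [14], while $O(n/\varepsilon^5)$ bits give a $1-\varepsilon$ fraction of the optimum [11].

Aleksandrov and Walsh [4] brought this measure to online fair division, where items such as donated food must be allocated on arrival. They asked how much advice raises the welfare to a given level, and how much matches an optimal offline mechanism. Their oracle names the recipients of selected items. This is of limited help for the egalitarian welfare with general utilities and more items than agents: none of their mechanisms with partial advice guarantees more than a $1/n$ fraction of the optimum.

Other encodings do better. For a constant number $n$ of agents and $m$ items, Boyar et al. [8] obtain a $1-\varepsilon$ fraction with $O((\log m)^{n+1}/\varepsilon^n)$ bits. This bound grows with the number of items and is exponential in the number of agents. It is also polynomial in $1/\varepsilon$, so it says little about exact optimality.

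*Our contributions:* We answer both questions of [4] up to constant factors for the egalitarian welfare, with additive utilities and deterministic mechanisms of unrestricted running time.

- With integer utilities that total at most $W\ge n$ per agent, every offline utility vector can be reproduced online with $O(n\log^2W)$ bits. This is optimal already for the egalitarian welfare and for the Nash welfare (Theorem 2).
- In the same setting, with $n\ge5$ and $W\ge n^5$, envy-freeness takes $n^3\log^2W$ bits up to a factor of $O(\log n)$ (Theorem 3).
- With arbitrary non-negative utilities and $0<\varepsilon\le1/2$, a $1-\varepsilon$ fraction of the optimal egalitarian welfare takes $\Theta(n\log\frac1\varepsilon\log\frac n\varepsilon)$ bits (Theorem 4).

All three upper bounds rest on Theorem 1. It shows that little advice is needed to choose non-negative integer vectors online so that they have a prescribed sum.

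Section 2 gives the model and Section 3 proves Theorem 1. Sections 4 and 5 treat integer and general utilities. Section 6 discusses related work and open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $\log=\log_2$. The $i$-th unit vector is $e_i$. All hidden constants are absolute.

**Instance:** There are $n\ge2$ agents and a finite sequence of items. Agent $i$ has utility $u_{ij}\ge0$ for item $j$ and utility $u_i(P)=\sum_{j\in P}u_{ij}$ for a set $P$ of items. In a *$W$-instance*, all utilities are integers and each agent's utility for the set of all items is at most $W$.

**Online setting:** When item $j$ arrives, the true utilities $u_{1j},\dots,u_{nj}$ are revealed and the item must be given to an agent. The order is adversarial and the number of items is unknown. The mechanism knows $n$ and the parameter $W$ or $\varepsilon$.

**Objectives:** An allocation $X=(X_1,\dots,X_n)$ is a partition of the items. Its *utility vector* is $(u_i(X_i))_i$ and its *utility matrix* is $(u_i(X_k))_{i,k}$. Its *egalitarian welfare* (EW) is $\min_iu_i(X_i)$ and its *Nash welfare* (NW) is $\prod_iu_i(X_i)$. It is *envy-free* if $u_i(X_i)\ge u_i(X_k)$ for all $i,k$.

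**Mechanisms with advice:** An oracle sees the instance and writes $b$ bits, which a deterministic online mechanism may read. Equivalently, the oracle selects one of $2^b$ mechanisms without advice.

**Conflicting families:** A family $\mathcal F$ of instances is *conflicting* for a goal if any two of its instances share a prefix containing an item that the goal forces to go to different agents in the two instances. A mechanism without advice then meets the goal on at most one instance, so $\log|\mathcal F|$ bits are needed.

All our lower bounds have this form. By averaging, they also hold, less one bit, for randomized mechanisms that meet the goal ex post with probability at least $1/2$.

**Example 1 (Layered triangular instances).** Let $k\ge1$ and $T=2^k-1$, and choose permutations $\pi_0,\dots,\pi_{k-1}$ of the agents. Layers $r=0,\dots,k-1$ arrive in turn, each with $n$ items. Item $q$ of layer $r$ is worth $2^r$ to agents $\pi_r(q),\dots,\pi_r(n)$ and $0$ to the others. The utilities in any allocation sum to at most $nT$. Giving item $q$ of layer $r$ to $\pi_r(q)$ yields $T$ for everyone.

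No other allocation has (EW) equal to $T$. In any such allocation, every agent gets exactly $T$ and every item goes to an agent who values it. As $T$ is odd, every agent gets an item of layer $0$, and hence exactly one. Subtracting $1$ and halving gives the same conclusion for the next layer, and so on. Within layer $r$, agent $\pi_r(1)$ must get the first item, then $\pi_r(2)$ the second, and so on.

Two instances agree up to and including the first item $(r,q)$ with $\pi_r(q)\ne\pi'_r(q)$. So these $(n!)^k$ instances are conflicting for maximizing (EW). The case $k=1$ is the bound of [14]. $\Box$

## 3 Online Sums with Advice

Fix a finite set $A\subset\mathbb N^D$ with $0\in A$, a target $t\in\mathbb N^D$ and an integer $m\ge1$. At most $m$ *menus* $V_1,V_2,\ldots\subseteq A$ arrive one by one. An algorithm that knows $A$, $t$ and $m$ must choose $x_j\in V_j$ before it sees $V_{j+1}$. A *solution* is a sequence of choices with sum $t$. A menu sequence is *feasible* if it has a solution.

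**Theorem 1.** *Let $L=\sum_{c=1}^D\log(t_c+1)$. There is an online algorithm that finds a solution of every feasible menu sequence with $\lceil L\log(m|A|^2)\rceil$ advice bits.*

We pad every sequence to length $m$ with menus $\{0\}$ and fix a total order on $A$. A *run* is a sequence $(V_1,x_1,\dots,V_m,x_m)$ in which $x$ is the lexicographically least solution of $V$. A *history* of length $j$ is any sequence $h=(V_1,x_1,\dots,V_j,x_j)$ of menus and choices.

A *cube* consists of a set $J\subseteq[m]$ and a two-element set $P_l\subseteq A$ for each $l\in J$. Its *vertices* are the $2^{|J|}$ elements of $\prod_{l\in J}P_l$. A run *realizes* a vertex $z$ of the cube if
$$P_l\subseteq V_l\quad\text{and}\quad x_l=z_l\qquad\text{for all }l\in J.$$
A history $h$ of length $j$ *shatters* the cube if $J\subseteq\{j+1,\dots,m\}$ and every vertex is realized by some run that begins with $h$. Different vertices may use different future menus.

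Let $\Phi(h)$ be the number of cubes that $h$ shatters. If some run begins with $h$, then $h$ shatters the cube with $J=\emptyset$, so $\Phi(h)\ge1$.

**Lemma 1.** *For every history $h$ of length $j<m$ and every menu $V$, we have $\sum_{a\in V}\Phi(h,V,a)\le\Phi(h)$.*

*Proof.* Suppose that a cube $C$ is shattered by $(h,V,a)$ for exactly $r\ge1$ elements $a\in V$. Then $h$ shatters $C$. For any two such elements $a\ne a'$, the history $h$ also shatters the cube obtained from $C$ by adding position $j+1$ with $P_{j+1}=\{a,a'\}$. So $C$ contributes $r$ to the left side and yields $1+\binom r2\ge r$ cubes on the right side. Different cubes $C$ yield different cubes. $\Box$

**Lemma 2.** *The empty history shatters at most $(m|A|^2)^L$ cubes.*

*Proof.* Consider a shattered cube. Suppose that two distinct vertices $z,z'$ have the same sum, with $z$ lexicographically smaller. Take a run that realizes $z'$. Its menus contain the pairs $P_l$, so we can replace $z'$ by $z$ on $J$. This gives a lexicographically smaller solution, a contradiction.

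The $2^{|J|}$ vertex sums are therefore distinct. Each is a partial sum of a solution, so it lies in the box $\prod_c\{0,\dots,t_c\}$, which has $2^L$ points. Hence $|J|\le L$. There are at most $\bigl(1+m\binom{|A|}2\bigr)^{\lfloor L\rfloor}\le(m|A|^2)^L$ such cubes. $\Box$

*Proof of Theorem 1.* At history $h$, the algorithm holds an integer $\rho\in\{1,\dots,\Phi(h)\}$. The advice is the initial value of $\rho$.

When menu $V$ arrives, the algorithm lays out consecutive intervals of lengths $\Phi(h,V,a)$, for $a\in V$, inside $\{1,\dots,\Phi(h)\}$. They fit by Lemma 1. It chooses the element $a$ whose interval contains $\rho$, and replaces $\rho$ by its position in that interval. If no interval contains $\rho$, it continues arbitrarily.

Given a feasible input, the oracle takes its run. It starts with $\rho=1$ at the end of the run and inverts the updates one at a time. The resulting initial value makes the algorithm follow this run. Lemma 2 bounds the number of initial values. $\Box$

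## 4 Online Fair Division with Integer Utilities

### 4.1 Egalitarian and Nash Welfare

**Theorem 2.** *Let $W\ge n\ge2$.*

*(a) There is a mechanism with $O(n\log^2W)$ advice bits such that, for every $W$-instance and every allocation $X$, some advice makes it return an allocation with the utility vector of $X$.*

*(b) Every mechanism that maximizes (EW) on all $W$-instances needs $\Omega(n\log^2W)$ advice bits. The same holds for (NW).*

Part (a) covers every objective or axiom that is determined, on a given instance, by the utility vector. Examples are the leximin order, Pareto efficiency, proportionality and maximin shares.

*Proof of (a).* Items that nobody values go anywhere, and at most $m=nW$ items remain. The oracle writes the utility vector $t$ of $X$ with $O(n\log W)$ bits. The menu of item $j$ is $\{u_{ij}e_i:i\in[n]\}$. We apply Theorem 1 with $|A|=nW+1$ and $L\le n\log(W+1)$. $\Box$

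For the lower bounds, we hide many independent searches in a single sum. Let $d,k\ge1$ be integers, and put $B=(d+1)^k$ and $Z=B^4$. There are $dk$ *groups* $g=(s,r)$, with $s\in[d]$ and $0\le r<k$. A *key* $c$ consists of a vector $c_g\in\{0,\dots,B-1\}^d$ for each group. There are $B^{d^2k}$ keys.

The *search sequence* of $c$ lists vectors in $\mathbb N^{2d}$. For each group $g=(s,r)$ in a fixed order, for $q=1,\dots,d$, and for $\ell=0,\dots,c_{g,q}+1$, it lists the vector whose two halves are
$$\text{the tag }\ (d+1)^re_s\qquad\text{and the payload }\ (c_{g,1},\dots,c_{g,q-1},\ell,0,\dots,0).$$
The positions with $\ell=c_{g,q}+1$ are *marked*. Each group has $d$ marked positions.

**Lemma 3.** *(i) The length of a search sequence and the total of each coordinate are less than $Z$.*

*(ii) No other set of positions has the same size and the same sum as the marked set.*

*(iii) The sequences of two distinct keys agree up to and including some position that is marked in exactly one of them.*

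*Proof.* (i) Since $dk\le B-1$, the length is at most $d^2k(B+1)<B^3$. All entries are at most $B$.

(ii) Take a set with the same size $d^2k$ and the same sum, and let it contain $n_{s,r}$ positions of group $(s,r)$. The tags give $\sum_rn_{s,r}(d+1)^r=(d+1)^k-1$ for each $s$. Replacing $d+1$ equal powers by the next power reduces the number of terms. Repeating this ends in the base-$(d+1)$ representation, whose $k$ digits all equal $d$. Hence $\sum_rn_{s,r}\ge dk$, with equality only if every $n_{s,r}=d$. The size of the set forces equality for every $s$.

In group $g$, the marked payloads are lexicographically greater than $c_g$ and the unmarked ones are not. The lexicographic order is compatible with addition. So any other choice of $d$ positions per group has a lexicographically smaller payload sum.

(iii) Let $(g,q)$ be the first place where the keys differ, say $c_{g,q}<c'_{g,q}$. Take the position with $\ell=c_{g,q}+1$. $\Box$

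**Lemma 4.** *Let $k\ge1$ and $T=2^{12k}$. There is a family of $2^{k^2\lfloor n/2\rfloor}$ instances that is conflicting for maximizing (EW), and also for maximizing (NW). Each is a $2T$-instance with optimal (EW) equal to $T$.*

*Proof.* Take $d=1$, so that $T=Z^3$. Form $\lfloor n/2\rfloor$ pairs of agents and choose a key for each pair. The items of the pairs arrive one pair after another.

A vector with tag $\alpha$ and payload $\beta$ becomes an item worth $Z^2+Z\alpha+\beta$ to both agents of the pair and $0$ to the others. By Lemma 3(i), the value of a set of these items is less than $T$, and its digits in base $Z$ give the size and the vector sum of the set.

Let $\sigma$ and $\sigma'$ be the values of the marked and the unmarked items. Append an item worth $T-\sigma$ to the first agent only, and one worth $T-\sigma'$ to the second agent only. An unpaired agent has one private item worth $T$.

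The utilities in any allocation sum to at most $nT$, and everyone can get $T$. So (EW) and (NW) are maximal exactly when everyone gets $T$. The first agent of each pair must then receive shared items worth exactly $\sigma$, and the second agent the other shared items. By Lemma 3(ii), the first agent receives the marked items. By Lemma 3(iii), the family is conflicting. $\Box$

*Proof of Theorem 2(b).* If $W\ge2^{13}$, use Lemma 4 with $k=\lfloor(\log W-1)/12\rfloor$. Otherwise $n$ and $W$ are bounded, and Example 1 with $k=1$ shows that at least one bit is needed for either objective. $\Box$

**Example 2 (Additivity is needed).** Two agents each value a bundle by how many of $2q$ points it covers for them. The first $2q$ items cover one point each, for both agents. The next item covers a set $P$ of $q$ points for the first agent only. The last item covers the complement of $P$ for the second agent only. Both agents reach $2q$ only if the second receives exactly the singletons in $P$. So maximizing (EW) needs $\log\binom{2q}q=\Omega(q)$ bits, although no utility exceeds $2q$. $\Box$

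### 4.2 Envy-Freeness

**Theorem 3.** *(a) Let $n,W\ge2$. There is a mechanism with $O(n^3\log^2W)$ advice bits such that, for every $W$-instance and every allocation $X$, some advice makes it return an allocation with the utility matrix of $X$. In particular, it finds an envy-free allocation whenever one exists.*

*(b) Let $n\ge5$ and $W\ge n^5$. Every mechanism that finds an envy-free allocation on each $W$-instance that has one needs $\Omega(n^3\log^2W/\log n)$ advice bits.*

*Proof.* (a) As before, at most $nW$ items matter. The oracle writes the utility matrix $t$ of $X$. Giving item $j$ to agent $k$ adds the matrix whose $k$-th column is $(u_{ij})_i$ and whose other columns are zero. We apply Theorem 1 with $|A|\le n(W+1)^n$ and $L\le n^2\log(W+1)$.

(b) Let $d=\lfloor(n-1)/4\rfloor$ and $k=\lfloor\log(W/n)/(4\log(d+1))\rfloor$. Then $k\ge1$, $k=\Omega(\log W/\log(d+1))$ and $nZ\le W$.

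We use one *anchor*, $d$ pairs of *owners*, and $2d$ *observers*, one for each coordinate of the search sequences. Any other agent has one private item worth $1$. We choose a key for each pair. The items are as follows, and all utilities not mentioned are $0$.

- The anchor's item is worth $1$ to the anchor and $Z$ to every owner.
- Each observer has a private item worth $Z$.
- For each pair in turn, there is an item for each vector of its search sequence. It is worth $1$ to both owners, and its $i$-th coordinate to observer $i$.
- Two filler items follow each search sequence. The first is valued so that, together with the marked items, it is worth exactly $Z$ to the first owner and to every observer. The second does the same for the unmarked items, the second owner and every observer.

The filler values are positive by Lemma 3(i). No agent's total exceeds $nZ$, so this is a $W$-instance.

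Give the marked items and the first filler of each pair to its first owner, and its other items to its second owner. Give every other agent their own item. Each owner and each observer gets $Z$ and values no bundle above $Z$. The other agents value only their own items. So this allocation is envy-free.

Now consider any envy-free allocation. The anchor holds the anchor's item, as otherwise the anchor envies its holder. So every owner needs utility at least $Z$. This forces the first owner of each pair to hold the first filler and exactly $d^2k$ items of the pair's sequence, and the second owner to hold all other items of the pair.

Each observer therefore has utility at most $Z$. The two bundles of a pair are together worth $2Z$ to an observer, so each is worth exactly $Z$. The first owner's sequence items thus have the same size and sum as the marked set, and they are the marked set by Lemma 3(ii).

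By Lemma 3(iii), the family is conflicting. It has $B^{d^3k}$ instances, and
$$\log B^{d^3k}=d^3k^2\log(d+1)=\Omega(n^3\log^2W/\log n).\qquad\Box$$

## 5 Online Fair Division with General Utilities

We now allow arbitrary non-negative utilities. The mechanism knows no bound on their size or on the number of items.

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. The least number of advice bits with which a mechanism obtains a $1-\varepsilon$ fraction of the optimal (EW) on every instance is*
$$\Theta\Bigl(n\log\frac1\varepsilon\,\log\frac n\varepsilon\Bigr).$$

Equivalently, suppose that there are $\beta$ bits per agent, where $\beta$ is at least a sufficiently large constant times $\log n$. Then the best achievable guarantee is a fraction $1-2^{-\Theta(\min\{\beta/\log n,\ \sqrt\beta\})}$ of the optimum.

*Proof of the lower bound.* If the utilities are integers and the optimum is less than $1/\varepsilon$, the mechanism must be optimal. Example 1 with $k=\lfloor\log\frac1\varepsilon\rfloor$ gives $\Omega(n\log n\log\frac1\varepsilon)$ bits.

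If $\varepsilon<2^{-12}$, Lemma 4 with the largest $k$ such that $2^{12k}<1/\varepsilon$ gives $\Omega(n\log^2\frac1\varepsilon)$ bits. For larger $\varepsilon$, this second bound follows from the first. The maximum of the two bounds has the claimed order. $\Box$

For the upper bound, let $1/\delta\ge2$ be an integer. We first treat instances of bounded total value, and then reduce all instances to these.

### 5.1 Bounded Instances

Let $p_j=\max_iu_{ij}$. For a positive integer $S$, an instance is *$S$-bounded* if all $p_j\le1$ and $\sum_jp_j\le S$.

A mechanism *tracks with loss $\gamma$* on a class of instances if the following holds. For every instance in the class and every allocation $X$, some advice gives every agent $i$ a utility of at least $\min\{1,u_i(X_i)\}-\gamma$.

**Lemma 5.** *On $S$-bounded instances with all $p_j\le\delta^2/S$, a mechanism with $O(n\log(nS/\delta))$ advice bits tracks with loss $3\delta$.*

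*Proof.* Ignore items with $p_j=0$, and let $s_i=\min\{1,u_i(X_i)\}$. For $\lambda\in\mathbb R^n_{\ge0}$, define
$$x_{ij}(\lambda)=\frac{\exp(\lambda_iu_{ij}/p_j)}{\sum_k\exp(\lambda_ku_{kj}/p_j)},\qquad F(\lambda)=\sum_jp_j\ln\sum_i\exp(\lambda_iu_{ij}/p_j)-\sum_i\lambda_i(s_i-\delta).$$
Keeping only the term of the recipient under $X$ in each logarithm shows that $F(\lambda)\ge\delta\sum_i\lambda_i$. Also $F(0)\le S\ln n$. So $F$ has a minimizer $\lambda$ with $\sum_i\lambda_i\le(S\ln n)/\delta$. Its partial derivatives there are non-negative, which says that $\sum_jx_{ij}(\lambda)u_{ij}\ge s_i-\delta$.

The advice is $\lambda$, rounded down to multiples of $\delta$. Rounding multiplies each $x_{ij}$ by at least $1-\delta$. The mechanism can therefore compute online a fractional allocation $x$ that gives each agent $i$ at least $s_i-2\delta$.

To round $x$, let $E\in\mathbb R^n$ be the difference between the actual and the fractional utility vectors so far. Give item $j$ to an agent that minimizes the new value of $\|E\|_2^2$. A random choice with probabilities $x_{ij}$ would add to $E$ a vector with mean zero and expected squared norm at most $p_j^2$. So the best choice increases $\|E\|_2^2$ by at most $p_j^2$. At the end, $\|E\|_2^2\le\sum_jp_j^2\le\delta^2$. $\Box$

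The next lemma handles the larger items. Rounding their utilities and applying Theorem 2 would cost $O(n\log^2(nM/\delta))$ bits for $M$ items. We obtain the sharp bound by applying Theorem 1 only to the corrections of a default allocation.

**Lemma 6.** *On instances with at most $M$ items and utilities in $[0,1]$, a mechanism with $O(n\log(1/\delta)\log(nM/\delta))$ advice bits tracks with loss $3\delta$.*

*Proof.* Round all utilities down to multiples of $\delta/M$. This costs each agent at most $\delta$. From now on, $u$ denotes the rounded utilities.

Let $w_{ij}=u_{ij}$ if $u_{ij}\le\delta$, and $w_{ij}=0$ otherwise. From each $X_i$, put the items with $u_{ij}>\delta$ into a set $K$, taking only $1/\delta$ of them if there are more. Let $\sigma_i=\sum_{j\in X_i\setminus K}w_{ij}$. Then
$$|K|\le n/\delta\qquad\text{and}\qquad u_i(X_i\cap K)+\sigma_i\ge\min\{1,u_i(X_i)\}.$$

*Default rules.* Fix in advance real numbers $\varphi_{ij}$, for $i\in[n]$ and $j\in[M]$, that are linearly independent over $\mathbb Q$. For $\lambda\in\mathbb R^n$, the *default agent* of item $j$ is the lowest-numbered agent that maximizes $\lambda_iw_{ij}-\varphi_{ij}$.

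On all possible inputs, this rule is determined by the signs of the affine functions $\lambda_aw-\lambda_bw'-\varphi_{aj}+\varphi_{bj}$, where $w$ and $w'$ range over the rounded values. There are $H\le n^2M(M/\delta+1)^2$ such functions. By the standard bound on the faces of a hyperplane arrangement, they have at most $\sum_{r\le n}2^r\binom Hr\le(2H+1)^n$ sign patterns. So the oracle can name a default rule with $O(n\log(nM/\delta))$ bits.

*A good allocation close to a default.* Consider fractional allocations $x$ of the items outside $K$ with $\sum_jw_{ij}x_{ij}=\sigma_i$ for all $i$. The allocation $X$ gives one. Choose $x$ to minimize $\sum_{i,j}\varphi_{ij}x_{ij}$. By linear programming duality, there is a $\lambda$ such that $x_{ij}>0$ only if $i$ maximizes $\lambda_iw_{ij}-\varphi_{ij}$. The oracle names the default rule of this $\lambda$.

At most $n$ items have tied maximizers. Indeed, a tie between agents $a\ne b$ on item $j$ means that
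$$\langle\lambda,\ w_{aj}e_a-w_{bj}e_b\rangle=\varphi_{aj}-\varphi_{bj}.$$
With $n+1$ tied items, the rational vectors on the left would be dependent over $\mathbb Q$, and hence so would the $\varphi_{ij}$. Every untied item outside $K$ goes wholly to its default agent under $x$.

We round the tied items outside $K$ as in [7, 19]. Each agent $i$ lists their fractions of these items by decreasing $w_{ij}$ and cuts the list into pieces of mass $1$, the last possibly incomplete. Any $q$ complete pieces meet at least $q$ items. By Hall's theorem, we can assign distinct items to all complete pieces, each item meeting its piece. Measured by $w$, the item of a piece is worth at least the whole next piece. So an agent loses at most the value of the first piece, which is at most $\delta$.

Give the unassigned tied items to their default agents, and allocate $K$ as $X$ does. This yields an allocation $Y$ with $u_i(Y_i)\ge\min\{1,u_i(X_i)\}-\delta$. It moves at most $n/\delta+n$ items away from their default agents.

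*Corrections.* Let $k_i$ be the number of these moves in which agent $i$ gains or loses an item. Then $\sum_ik_i\le4n/\delta$. Put $g_i=\delta/(k_i+1)$.

The menu of an item $j$ with default agent $b$ contains $0$, which means that $b$ keeps the item. For each $a\ne b$, it also contains the vector
$$\bigl(e_a+e_b,\ \lfloor u_{aj}/g_a\rfloor e_a,\ \lceil u_{bj}/g_b\rceil e_b\bigr)\in\mathbb N^{3n},$$
which means that the item moves to $a$. The three blocks record the moves, the rounded gains and the rounded losses.

Let $t$ be the sum of the vectors chosen by $Y$. Each of its three coordinates for agent $i$ is less than the integer $(k_i+1)^2/\delta$. By concavity,
$$L\le3\sum_i\log\frac{(k_i+1)^2}\delta=O(n\log(1/\delta)).$$
The oracle writes $t$ with $O(n\log(M/\delta))$ bits. Its first block is $(k_i)_i$, so the mechanism can form the menus online. The set $A$ of all possible menu vectors has size polynomial in $nM/\delta$. Theorem 1 now finds a solution within the claimed number of bits.

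In any solution, agent $i$ takes part in exactly $k_i$ moves. The agent's utility is the value of the default bundle, plus $g_i$ times the recorded gain minus the recorded loss, plus a rounding error in $[0,k_ig_i]\subseteq[0,\delta]$. Only the error depends on the solution. So the agent gets at least $u_i(Y_i)-\delta$, and the total loss is at most $3\delta$. $\Box$

**Proposition 1.** *On $S$-bounded instances, a mechanism with $O(n\log(1/\delta)\log(nS/\delta))$ advice bits tracks with loss $6\delta$.*

*Proof.* Apply Lemma 5 to the items with $p_j\le\delta^2/S$. Apply Lemma 6 to the others, of which there are at most $M=S^2/\delta^2$. The guarantees add, since $\min\{1,a\}+\min\{1,b\}\ge\min\{1,a+b\}$ for $a,b\ge0$. $\Box$

### 5.2 Arbitrary Instances

Two obstacles remain. The total value may be far above the optimum, and the optimum itself cannot be written with a bounded number of bits.

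*Proof of the upper bound in Theorem 4.* Put $\delta=1/\lceil9/\varepsilon\rceil$, $Q=2n^2/\delta$ and $S=2nQ$. Let $T$ be the optimal (EW). We may assume that $T>0$.

For the analysis, define additive utilities by $v_{ij}=\min\{1,u_{ij}/T\}$. Take an optimal allocation and shrink each bundle to a minimal set $X_i$ with $v_i(X_i)\ge1$. Then $v_i(X_i)\le2$.

*Step 1: Agents with a large total value.* Suppose that some unserved agent $i$ has $v_i$-value at least $2Q$ for the remaining items. Split these items online into $Q$ piles, adding each item to a pile of least $u_i$-value. This does not require knowing $T$.

Every pile ends with $u_i$-value at least $T$. Otherwise each non-empty pile was worth less than $T$ before its last item, so all piles have $v_i$-value below $2$, a contradiction.

Some pile $P$ satisfies $\sum_kv_k(X_k\cap P)\le2n/Q=\delta/n$. Give it to agent $i$, who is now served, and repeat with the other items while such an agent exists. The advice lists the agents and their piles, using $O(n\log(n/\delta))$ bits. The mechanism passes each arriving item through these filters in order.

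From now on, we consider only the remaining items and set the utilities of served agents to zero. Then $\sum_{i,j}v_{ij}\le S$, and every unserved agent retains $v_i(X_i)\ge1-\delta$.

*Step 2: Registers.* Each item $j$ emits the numbers $u_{1j},\dots,u_{nj}$, which we call *probes*. Let $\tau$ be the sum of all utilities seen so far except the $S$ largest. The item also emits $\tau$ as a probe if $\tau$ is positive for the first time, or has at least doubled since it was last emitted. The value $\tau$ never decreases. At most $S$ utilities reach $T$, so $\tau\le ST$ throughout.

Let $\theta=\delta T/(3S)$ and $R=ST/\theta=3S^2/\delta$. At most $R$ utilities and at most $1+\log R\le R$ emitted values of $\tau$ reach $\theta$.

The mechanism keeps $2R$ numbered registers, initially $0$. A probe that exceeds the smallest register overwrites it. At most $2R$ probes reach $\theta$, so *every probe of value at least $\theta$ enters a register and is never overwritten*.

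Call an item *critical* if it is the first to emit a probe $y\in[\theta,ST]$. The items before it are *early*. If there is no critical item, all items are early.

Every utility for an early item is either below $\theta$ or above $T$. After the early items, we have $\tau<2\theta$. So the early utilities below $\theta$ sum to at most $S\theta+2\theta\le\delta T$. Hence each unserved agent $i$ falls into one of two cases.

1. The set $X_i$ contains an early item with $u_{ij}>T$. The oracle selects one such item.
2. Otherwise, the part of $X_i$ from the critical item onwards has $v_i$-value at least $1-2\delta$.

*Step 3: The mechanism.* The advice contains a list of entries, in the arrival order of the items they describe. For each selected item, an entry names its agent $i$ and the register that the probe $u_{ij}$ enters. If there is a critical item, a last entry names the register that $y$ enters and an integer $z$ with
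$$T\le y(1+\delta)^z\le(1+\delta)T.$$
Since $|z|=O(\delta^{-1}\log(S/\delta))$, the list takes $O(n\log(n/\delta))$ bits.

An entry *fires* at an item if a probe of that item is written into its register. After processing the probes of an item, the mechanism acts as follows.

- If an agent's entry fires, it gives the item to the agent of the first such entry.
- Otherwise, if the critical entry fires, it sets $T'$ to $(1+\delta)^z$ times the content of that register. It starts a fresh copy of the mechanism of Proposition 1, with utilities $\min\{1,u_{ij}/T'\}$, and passes the item to it.
- Otherwise, it passes the item to the current copy.

All copies use the same advice string. If there is no copy yet, or if a copy's input violates its assumptions, the item goes anywhere.

Each entry fires at the item it describes and never afterwards. When that item arrives, all preceding entries have stopped firing. So every selected item reaches its agent, which settles case 1.

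For the same reason, the last copy starts at the critical item, receives all later items, and has $T\le T'\le(1+\delta)T$. Its input is $S$-bounded. In its utilities, each agent in case 2 has value at least $(1-2\delta)/(1+\delta)\ge1-3\delta$ for their part of $X_i$. The oracle extends these parts to an allocation and writes the advice of Proposition 1 for this last copy. Each such agent then receives at least $(1-9\delta)T'\ge(1-\varepsilon)T$.

As $S$ is polynomial in $n/\varepsilon$, the total advice is $O(n\log\frac1\varepsilon\log\frac n\varepsilon)$ bits. $\Box$

**Table 1.** Advice bits for deterministic mechanisms and additive utilities.

| Goal | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Optimal (EW) or (NW) | $W$-instances, $W\ge n$ | $\Omega(n\log^2W)$ | $O(n\log^2W)$ |
| Envy-freeness, when possible | $W$-instances, $n\ge5$, $W\ge n^5$ | $\Omega(n^3\log^2W/\log n)$ | $O(n^3\log^2W)$ |
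| $1-\varepsilon$ of optimal (EW) | all instances, $\varepsilon\le1/2$ | $\Omega(n\log\frac1\varepsilon\log\frac n\varepsilon)$ | $O(n\log\frac1\varepsilon\log\frac n\varepsilon)$ |

## 6 Related Work and Conclusions

The closest earlier results are those of Aleksandrov and Walsh [4] and Boyar et al. [8]. Near-optimal scheduling on identical machines is possible with advice polynomial in $1/\varepsilon$ [3, 18]. Advice has also been studied for matching [11, 14] and for budgeted allocation [9]. Other work in online fair division supplies particular statistics, such as total values or maximin shares [6, 16]. For divisible items, one weight per agent is known to give near-optimal allocations [2, 10], and Lemma 5 is a variant of that idea.

Our proofs borrow several other ideas. Lemma 1 adapts the counting of shattered sets due to Pajor [17] and Natarajan [15]. Alon et al. [5] use the number of shattered subsets of the remaining domain as a potential for partial concept classes. The exchange of two subsets with equal sums in Lemma 2 comes from Eisenbrand and Shmonin [12]. The search sequences are inspired by the lower bound of Maass and Turán [13] for learning halfspaces. Price rules with few ties appear in online linear programming [1]. Recovering the scale from the first significant item appears in [8], where the oracle writes that item's index. Our registers avoid the cost of the index.

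With integer utilities and polynomially bounded totals, a polylogarithmic number of bits per agent thus removes all welfare loss from deciding online. Envy-freeness can need about $n^2$ bits per agent.

Three questions remain open. The bounds in Theorem 3 differ by a factor of $\log n$. We know no efficient way to compute $\Phi$, so we do not know whether mechanisms running in polynomial time can achieve the same advice bounds. Finally, our lower bounds concern realized allocations. They do not apply to randomized mechanisms judged by their minimum expected utility, as in [4], for which less advice may suffice.
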